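# The Matrix–Vector Complexity of Convex Quadratic Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many matrix–vector products with the cost matrix are needed to find, within $\varepsilon$, the optimal value of a strictly feasible convex quadratic semidefinite program with unit trace. The cost matrix has spectral norm at most one, and the constraint map has norm at most one from the Frobenius to the Euclidean norm. The quadratic operator has norm at most $L\le1$, and some multiplier has Euclidean norm at most $R\le1$. With $M=\max\{L/\varepsilon,R^2/\varepsilon^2\}$, an inexact spectral bundle method uses $O((1+M)\varepsilon^{-1/2}\log(n/\varepsilon))$ products on matrices of order $n$. We prove that, for every fixed $\gamma>0$ and all sufficiently large $M$, every randomized algorithm needs $\Omega(M^{1-\gamma}\varepsilon^{-1/2})$ products in the worst case. This holds for $n\le\varepsilon^{-5}$, although the algorithm knows all other data and returns only one number. The optimal exponent of $1/\varepsilon$ in this class is therefore $5/2$ for linear objectives, and $3/2$ for quadratic objectives under the trace constraint alone.

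*Key words and phrases.* Semidefinite programming, spectral bundle method, matrix–vector complexity, lower bounds, Wishart matrices.

## 1. Introduction

### 1.1. Overview

Write $\mathcal S^n$ for the real symmetric matrices of order $n$, and put $\mathcal W=\{X\succeq0\mid \operatorname{tr}X=1\}$. We consider

$$\text{(P)}\qquad p^*=\min\Big\{h(X):=\tfrac12\langle X,\mathcal Q(X)\rangle+\langle C,X\rangle\ \Big|\ \mathcal A(X)=b,\ X\in\mathcal W\Big\},$$

where $\mathcal Q$ is a self-adjoint positive semidefinite operator on $\mathcal S^n$, the map $\mathcal A:\mathcal S^n\to\mathbb R^m$ is linear, and $m\ge0$. Its dual can be written as

$$\text{(EigForm)}\qquad \min_{X,y}\ f(X;y):=\lambda_1\big(-C-\mathcal A^*(y)-\mathcal Q(X)\big)+b^Ty+\tfrac12\langle X,\mathcal Q(X)\rangle .$$

Lin [16] extended the spectral bundle method of Helmberg and Rendl [12] to (EigForm), allowed the eigenvalues to be computed inexactly, and proved convergence without a rate. The dominant cost in [16] is the Krylov eigenvalue solver. The work of such a method is thus the number of bundle iterations times the number of Krylov steps per iteration.

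Consecutive eigenvalue problems are closely related. One may hope that warm starts, recycled subspaces or random sampling would replace this product by something smaller, especially if only the optimal value is wanted. We show that in the worst case they cannot, apart from a factor $\varepsilon^{o(1)}$.

We work under the following assumptions, where $L,R\in[0,1]$.

**(A1)** (P) has a positive definite feasible point.

**(A2)** $\|C\|_2\le1$, $\|\mathcal A\|\le1$ and $\|\mathcal Q\|\le L$.

**(A3)** (P) has a Lagrange multiplier $y^*$ with $\|y^*\|\le R$.

Let $M=\max\{L/\varepsilon,R^2/\varepsilon^2\}$ be large. About $M$ bundle iterations with about $\varepsilon^{-1/2}$ Lanczos steps each determine $p^*$ within $\varepsilon$. Our main result is that every randomized algorithm that accesses $C$ through products $v\mapsto Cv$ needs $\Omega(M^{1-\gamma}\varepsilon^{-1/2})$ of them, for each fixed $\gamma>0$.

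The upper bound is known in substance from conditional gradient methods; see Hazan [11], Jaggi [13] and Yurtsever et al. [23]. Ding and Grimmer [8] proved iteration bounds for spectral bundle methods with exact eigenvectors. Our contribution is the lower bound.

Known lower bounds for subgradient, linear minimization and weak proximal oracles [18, 13, 9] count outer iterations, and do not apply to an algorithm that multiplies by $C$ freely. In the matrix–vector model, Braverman et al. [3] proved that estimating an extreme eigenvalue takes $\Omega(\varepsilon^{-1/2})$ products. There are also lower bounds for traces [17], linear systems [7] and matrix games [14].

The closest result is due to Simchowitz, El Alaoui and Recht [20]: finding $r$ eigenvectors costs $r$ times as much as finding one. This suggests a product bound when a solution of high rank must be written down. It does not give one for the optimal value, since random probing can estimate spectral sums without finding the eigenvectors involved. We know of no earlier lower bound for $p^*$ under (A1)–(A3) with an exponent above one.

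The proof has three steps.

1. We hide a $d$-dimensional subspace in the kernel of a Wishart matrix of order about $d/\sqrt\varepsilon$, and determine its exact distribution after adaptive products. This starts from the elimination argument of [3].
2. We compose reflections in several such subspaces with known random rotations, and show that the sign of one matrix element of the composition cannot be detected. The construction is modelled on $k$-fold Forrelation and its randomly rotated version [1, 21, 2, 19]. The proofs in those papers concern queries to single bits. We use instead an approximate integration by parts, in the spirit of Hairer and Mattingly [10].
3. We recover this sign from the optimal values of two instances of (P).

Section 2 defines the model and states the result. Section 3 gives the algorithm and the upper bound, and Section 4 proves the lower bound. Section 5 discusses the scope of the result. Two routine probability estimates are proved in Appendix A.

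### 1.2. Basic notation and terminology

We write $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the Frobenius norm of a matrix, and the norm these induce on maps such as $\mathcal A$ and $\mathcal Q$. The spectral norm of a matrix is $\|\cdot\|_2$. Eigenvalues $\lambda_j$ are listed in decreasing order. If $Y$ has full column rank, then $Y^+=(Y^TY)^{-1}Y^T$. For an orthogonal projector $P$ we put $P^\perp=I-P$. A semicolon stacks blocks vertically.

A *Gaussian matrix* has independent $N(0,1)$ entries, and $\chi^2_a$ is a chi-square variable with $a$ degrees of freedom. Constants hidden in $O(\cdot)$ are absolute.

## 2. The Lagrange dual and the complexity model

A vector $y^*$ is a *Lagrange multiplier* of (P) if

$$h(W)+\langle y^*,\mathcal A(W)-b\rangle\ge p^*\qquad\text{for all }W\in\mathcal W. \tag{2.1}$$

Under (A1) a multiplier exists, and the optimal value of (EigForm) is $-p^*$.

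An *algorithm* is given $n,\mathcal Q,\mathcal A,b,\varepsilon,L,R$. It adaptively chooses vectors $v$ and receives the exact products $Cv$. It may use randomness and any measurable computation free of charge.

**Definition 2.1.** $\mathsf T(\varepsilon,L,R)$ is the least $T$ for which some algorithm has the following property. On every instance of order $n\le\varepsilon^{-5}$ satisfying (A1)–(A3), it makes at most $T$ products and returns a number $\hat p$ with $|\hat p-p^*|\le\varepsilon$ with probability at least $2/3$.

**Theorem 2.1.** *For every $\gamma>0$ there are $c_\gamma,M_\gamma>0$ with the following property. If $0<\varepsilon\le1/2$, $L,R\in[0,1]$ and $M:=\max\{L/\varepsilon,R^2/\varepsilon^2\}\ge M_\gamma$, then*

$$c_\gamma\frac{M^{1-\gamma}}{\sqrt\varepsilon}\ \le\ \mathsf T(\varepsilon,L,R)\ \le\ O\Big(\frac{M}{\sqrt\varepsilon}\log\frac1\varepsilon\Big).$$

Since $\gamma$ is arbitrary, the exponents are determined.

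**Corollary 2.1.** *As $\varepsilon\to0$,*

$$\mathsf T(\varepsilon,0,1)=\varepsilon^{-5/2+o(1)},\qquad \mathsf T(\varepsilon,1,1)=\varepsilon^{-5/2+o(1)},\qquad \mathsf T(\varepsilon,1,0)=\varepsilon^{-3/2+o(1)} .$$

**Remark 2.1.** For $R=1$ the exponent $5/2$ is also a lower bound for algorithms that return an explicit $W\in\mathcal W$ with $h(W)\le p^*+\varepsilon$ and $\|\mathcal A(W)-b\|\le\varepsilon$. Indeed, (2.1) gives $|h(W)-p^*|\le\varepsilon$. One can then estimate $\langle C,W\rangle$ within $\varepsilon$ by averaging $v^TCv$ over $O(\varepsilon^{-2})$ eigenvectors of $W$, sampled according to their eigenvalues.

## 3. The algorithm and the upper bound

As in [12, 16], the model of $f$ replaces $\lambda_1(\cdot)=\max_{W\in\mathcal W}\langle\cdot,W\rangle$ by a maximum over

$$\widehat{\mathcal W}=\{PVP^T+\xi\overline W\mid \operatorname{tr}V+\xi=1,\ V\succeq0,\ \xi\ge0\}, \tag{3.1}$$

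where $\overline W\in\mathcal W$ and $P$ has at most $r$ orthonormal columns. We keep the stability center at the origin and use the proximal term $\|y\|^2/(2\rho)$ with $\rho=R^2/\varepsilon$; for $\rho=0$ this means $y=0$. Minimizing first over $X$ and $y$ turns the bundle subproblem into

$$\min_{W\in\widehat{\mathcal W}}\ \psi(W):=h(W)+\frac\rho2\|\mathcal A(W)-b\|^2, \tag{3.2}$$

with trial point $X=W$, $y=\rho(\mathcal A(W)-b)$.

**Algorithm 3.1.** Input: $\varepsilon$, $L$, $R$ and a bundle size $r\ge1$.

1. **(Initialization)** Put $\Gamma=\varepsilon+L+\rho$, $J=\lceil16\Gamma/\varepsilon\rceil$ and $j=0$. Choose $W^0\in\mathcal W$ of rank one.
2. **(Evaluation)** Put $y^j=\rho(\mathcal A(W^j)-b)$ and $Z^j=C+\mathcal A^*(y^j)+\mathcal Q(W^j)$. Run the Lanczos method from a random vector to obtain a unit vector $v$ such that $v^TZ^jv\le\lambda_n(Z^j)+\varepsilon\|Z^j\|_2/45$ with probability at least $1-1/(3J)$.
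3. **(Updating the model)** Choose a set (3.1) containing $W^j$ and $vv^T$, for example by the rule of [12].
4. **(Subproblem)** Let $W^{j+1}$ solve (3.2), and increase $j$ by one. If $j<J$, go to step 2. Otherwise return $W^J$ and $\hat p=\psi(W^J)$.

**Proposition 3.1.** *Assume (A1)–(A3) and $0<\varepsilon\le1/2$. Algorithm 3.1 makes $O((1+M)\varepsilon^{-1/2}\log(n/\varepsilon))$ products with $C$. With probability at least $2/3$,*

$$|\hat p-p^*|\le\varepsilon/2,\qquad h(W^J)\le p^*+\varepsilon/2,\qquad R\|\mathcal A(W^J)-b\|\le3\varepsilon .$$

*Proof.* With a random start, $O(\delta^{-1/2}\log(n/\nu))$ Lanczos steps attain error $\delta\|Z\|_2$ with probability $1-\nu$ [15]. One further product per iteration maintains $CP$ and $\langle C,\overline W\rangle$. This gives the count. With probability at least $2/3$ all Lanczos calls succeed, which we now assume.

By (2.1), $\psi^*=\min_{\mathcal W}\psi$ lies in $[p^*-\varepsilon/2,\,p^*]$. Put $e_j=\psi(W^j)-\psi^*$. Again by (2.1), $\|y^j\|^2/2-R\|y^j\|\le\rho e_j$, so

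$$\|y^j\|\le2R+\sqrt{2\rho e_j}. \tag{3.3}$$

Let $\alpha_j=2/(j+2)$ and $\delta_j=\alpha_j\Gamma$. Then $\delta_j\ge\varepsilon/9$ for $j<J$. We show by induction that $e_j\le4\delta_j$ for $1\le j\le J$.

If this holds for some $1\le j<J$, then (3.3) and $\rho\le1/\varepsilon$ give

$$\|Z^j\|_2/\delta_j\le4/\delta_j+\sqrt{8\rho/\delta_j}\le45/\varepsilon .$$

For $j=0$ the bound $45/\varepsilon$ follows from $\|Z^0\|_2\le2+2\rho$. Thus the eigenvalue error in step 2 is at most $\delta_j$. We have $Z^j=\nabla\psi(W^j)$, and the model contains $(1-\alpha_j)W^j+\alpha_jvv^T$. Hence

$$e_{j+1}\le(1-\alpha_j)e_j+\alpha_j\delta_j+\alpha_j^2\Gamma\le\frac{8\Gamma(j+1)}{(j+2)^2}\le4\delta_{j+1}.$$

Therefore $e_J\le\varepsilon/2$. The three claims follow from the bounds on $\psi^*$ and from (3.3). □

## 4. The lower bound

### 4.1. A subspace hidden in a Wishart matrix

Let $d\ge1$ and $\ell\ge64$ be integers, put $N=d\ell$, and let $F$ consist of the first $2d$ columns of $I_N$. Let $G_1,\dots,G_k$ be independent Gaussian $(N-d)\times N$ matrices, and put

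$$B_i=G_i^TG_i,\qquad V_i=F^T\ker G_i\subset\mathbb R^{2d}.$$

Almost surely $\dim V_i=d$. Let $\Pi_i$ be the orthogonal projector onto $V_i$, and let $H_i=2\Pi_i-I$ be the reflection in $V_i$.

In one *round*, a procedure chooses vectors $q_1,\dots,q_k$ and receives $B_1q_1,\dots,B_kq_k$. Its *history* consists of all queries and answers. We may assume that the queries to each $B_i$ are orthonormal: replace each by its normalized component orthogonal to the earlier ones, or by any new direction if that component is zero.

For $\Sigma\succ0$, let $\mathcal V(\Sigma)$ be the law of the span of $d$ independent $N(0,\Sigma)$ vectors. This is the matrix angular central Gaussian law [5].

**Proposition 4.1.** *Let $0<\eta\le1/2$, $\ell\ge16/\eta^2$ and $T\le\eta^4N$. For every deterministic procedure with $T$ rounds there are positive definite matrices $\Sigma_1,\dots,\Sigma_k$, determined by the history, such that:*

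*(i) given the history, the $V_i$ are independent, with laws $\mathcal V(\Sigma_i)$;*

*(ii) for each $i$, with probability at least $1-e^{-2d^2}$, we have $\sum_{a=1}^{2d}|\log\lambda_a(\Sigma_i)|=O(\eta d)$.*

*Proof.* We omit the index $i$.

(i) Let $\mathcal E_j$ be the orthogonal complement of the first $j$ queries. We claim that after $j$ rounds $B$ is the sum of a known matrix and $G^{(j)T}G^{(j)}$, where, given the history, $G^{(j)}$ has $N-d-j$ independent standard Gaussian rows in $\mathcal E_j$. We also claim that

$$\ker G=J_j\big(\mathcal E_j\cap\ker G^{(j)}\big)$$

for a known linear map $J_j:\mathcal E_j\to\mathbb R^N$. Both claims hold for $j=0$ with $J_0=I$.

Let $q\in\mathcal E_j$ be the next query, and put $\chi=\|G^{(j)}q\|$. Rotate the rows of $G^{(j)}$, by a rotation depending only on $G^{(j)}q$, so that $G^{(j)}q$ becomes $\chi$ times the first unit vector. The first row is then $(\chi q+g)^T$, where $g$ is standard Gaussian in $\mathcal E_{j+1}$. The other rows form $G^{(j+1)}$, and $\chi$, $g$, $G^{(j+1)}$ are independent.

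The answer reveals $\chi(\chi q+g)$, which is equivalent to revealing $\chi$ and $g$. So the claims hold for $j+1$ with

$$J_{j+1}z=J_j\big(z-q\,g^Tz/\chi\big).$$

The $k$ residual matrices remain conditionally independent, because each answer involves only one of them.

Given the final history, $\mathcal E_T\cap\ker G^{(T)}$ has the law of the span of $d$ standard Gaussian vectors in $\mathcal E_T$. This proves (i) with $\Sigma=F^TJ_TJ_T^TF$. The next calculation shows that $\Sigma\succ0$ almost surely.

(ii) Fix $U\in\mathbb R^{2d\times p}$ with orthonormal columns, and put $\Phi_j=J_j^TFU$. Then

$$\Phi_0^T\Phi_0=I,\qquad \Phi_T^T\Phi_T=U^T\Sigma U,\qquad \Phi_{j+1}=\big(I-qq^T-gq^T/\chi\big)\Phi_j .$$

Choose an orthonormal basis of the range of $\Phi_j$ in which all vectors but the first are orthogonal to $q$. Write the first as $\alpha q+\sqrt{1-\alpha^2}\,u$, where $0\le\alpha\le1$ and $u$ is a unit vector orthogonal to $q$ and to the other basis vectors. The update changes only this first vector. Therefore

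$$\zeta:=\frac{\det\Phi_{j+1}^T\Phi_{j+1}}{\det\Phi_j^T\Phi_j}=\frac{\Xi}{\chi^2},\qquad \Xi=\big\|\sqrt{1-\alpha^2}\,\chi u-\alpha g'\big\|^2,$$

where $g'$ is the component of $g$ orthogonal to the other $p-1$ basis vectors.

Condition on the first $j$ rounds, and put $a=N-d-j$. Then $\chi^2\sim\chi_a^2$, and $g'$ is standard Gaussian in a space of dimension $a+d-p$ containing $u$. Integrating over $g'$ and then over $\chi$ gives

$$\mathbb E e^{-x\Xi}=(1+2x)^{-a/2}(1+2\alpha^2x)^{(p-d)/2}\qquad(x\ge0). \tag{4.1}$$

If $p\le d$, then $\Xi$ has the law of $\chi_a^2+\alpha^2\chi^2_{d-p}$. If $p>d$, then $\Xi+\alpha^2\chi^2_{p-d}$ has the law of $\chi^2_a$. The summands are independent in both statements. Hence the positive moments of $\Xi$ are at most those of $\chi^2_{a+d}$.

Also, (4.1) is at most $(1+2x)^{-(a-d)/2}$. A negative power is a positive mixture of decaying exponentials, so the negative moments of $\Xi$ are at most those of $\chi^2_{a-d}$.

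Stirling's formula gives $\log\mathbb E(\chi_{a'}^2)^\kappa=\kappa\log a'+O((\kappa^2+|\kappa|)/a')$ for $|\kappa|\le a'/4$. Put $\nu=d/\eta^2$. Then $d\le\nu\le N/16$ and $a-d\ge N/2$. By the Cauchy–Schwarz inequality,

$$\mathbb E\zeta^{\pm\nu}\le\big(\mathbb E\,\Xi^{\pm2\nu}\ \mathbb E(\chi^2)^{\mp2\nu}\big)^{1/2}\le\exp O\Big(\frac{\nu^2+\nu d}{N}\Big).$$

Multiplying over the rounds, and using $T\nu^2/N\le d^2$, we obtain

$$\mathbb E\det(U^T\Sigma U)^{\pm\nu}\le e^{O(d^2)} .$$

Average over uniformly distributed $U$ and apply Markov's inequality. With probability at least $1-e^{-2d^2}$,

$$(\det\Sigma)^{-\nu}\le e^{O(d^2)},\qquad \int\det(U^T\Sigma U)^\nu\,dU\le e^{O(d^2)}\quad(p=1,\dots,2d). \tag{4.2}$$

Let $U_0$ consist of $p$ leading eigenvectors of $\Sigma$. The orthonormal frames are covered by $(3/\eta)^{4d^2}$ spectral-norm balls of radius $\eta$ centered at frames. By invariance, the set $\{\|U-U_0\|_2\le\eta\}$ has measure at least $(\eta/3)^{4d^2}$. On this set,

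$$\det(U^T\Sigma U)\ge\det(U_0^TU)^2\,\lambda_1(\Sigma)\cdots\lambda_p(\Sigma)\ge(1-\eta)^{4d}\lambda_1(\Sigma)\cdots\lambda_p(\Sigma).$$

So (4.2) gives $\log(\lambda_1(\Sigma)\cdots\lambda_p(\Sigma))\le O(\eta d)$ for every $p$, as well as $\log\det\Sigma\ge-O(\eta^2d)$. Taking for $p$ the number of eigenvalues above one proves (ii). □

### 4.2. A sign that cannot be detected

Fix $0<\gamma\le1/4$ and an even integer $k\ge192/\gamma$. For a large integer $s$, put

$$\theta=s^{-\gamma/24},\qquad d=\lceil s/\theta^2\rceil,\qquad D=2ds,$$

and let $\ell\ge16s^{\gamma/2}$. We identify $\mathbb R^{2d\times s}$ with $\mathbb R^D$. The reflections $H_i$ act on this space by left multiplication.

Let $S_0,\dots,S_k$ be independent Haar distributed orthogonal maps of $\mathbb R^D$, and let $\xi\sim N(0,I/D)$. They are independent of each other and of the $G_i$. Fix orthonormal $E_1,E_2\in\mathbb R^D$. For $t\in[0,\pi]$ define

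$$Y_1=S_0(E_1\cos t+E_2\sin t),\qquad Y_{i+1}=S_i(H_iY_i)\quad(1\le i\le k),\qquad w=Y_{k+1}+\xi .$$

Write $\mathbb P_t$ for the resulting law. A *tester* is given $S_0,\dots,S_k$ and $w$, makes rounds of products with the $B_i$, and then accepts or rejects.

Call $Y\in\mathbb R^{2d\times s}$ *flat* if its singular values lie in $[1/(2\sqrt s),\,2/\sqrt s]$. Let $\mathcal N_i$ be the space of $2d\times s$ matrices whose columns lie in the span of the columns of $Y_i$ and $H_iY_i$. Let $\mathcal K_i$ be the union of $\mathcal N_i$ and the matrices of rank at most $4\theta^2s$. Finally put

$$S_i^\circ(Z)=S_i\big(Z-\langle Z,H_iY_i\rangle H_iY_i\big).$$

**Proposition 4.2.** *There is an absolute constant $c_0>0$ such that, for every $t$ and all large $s$, the following hold with $\mathbb P_t$-probability $1-O(ke^{-c_0s})$:*

*(i) $Y_i$ is flat and $\|Y_i^+H_iY_i\|_2=O(\theta)$ for $1\le i\le k$;*

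*(ii) $|\langle Z',S_i^\circ(Z)\rangle|\le O(\theta)\|Z\|\|Z'\|$ for all $1\le i<k$, $Z\in\mathcal K_i$ and $Z'\in\mathcal K_{i+1}$.*

The proof is in Appendix A. Part (ii) holds for all low-rank matrices at once, so it also covers directions that the tester selects after inspecting $S_i$.

**Theorem 4.1.** *If $s$ is sufficiently large in terms of $\gamma$ and $k$, then every randomized tester with at most $s^{1-\gamma}\ell$ rounds satisfies*

$$|\mathbb P_0(\text{accept})-\mathbb P_\pi(\text{accept})|\le1/10 .$$

*Proof.* It suffices to treat deterministic testers that make a fixed number of rounds. We apply Proposition 4.1 with $\eta=\theta^6$. Its hypotheses hold, since $16/\eta^2=16s^{\gamma/2}$ and $\eta^4N\ge s^{1-\gamma}\ell$.

*Step 1: the likelihood.* Fix the maps $S_i$. For each fixed value of $w$, the tester is a procedure as in Section 4.1. Let $\mathcal H_w$ be its history, and let $\mathbb E_G$ denote expectation over the independent Gaussian matrices. With $\varphi$ the density of $\xi$, put

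$$p_t(w,\mathcal H_w)=\mathbb E_G\big[\varphi(w-Y_{k+1})\mid\mathcal H_w\big].$$

By Fubini's theorem, every event $\mathcal B$ determined by $w$ and the history satisfies

$$\mathbb P_t(\mathcal B\mid S_0,\dots,S_k)=\int\mathbb E_G\big[\mathbf 1_{\mathcal B}\,p_t(w,\mathcal H_w)\big]\,dw. \tag{4.3}$$

For $\|Y\|=1$ we have $\|w-Y\|^2\ge\|w\|^2/2-1$. Hence $p_t$ is bounded by a function of $w$ alone whose integral is $(2e)^{D/2}\le e^{d^2}$.

Let $P_i$ project onto the eigenvectors of $\Sigma_i$ with eigenvalues outside $[1-\theta,1+\theta]$. In the event of Proposition 4.1(ii), its rank is $O(\eta d/\theta)=O(\theta^3s)$. So for large $s$, (4.3) gives

$$\mathbb P_t\big(\operatorname{rank}P_i>\theta^2s\text{ for some }i\big)\le ke^{-d^2}. \tag{4.4}$$

*Step 2: differentiating the likelihood.* Fix $t$, $w$ and the history. For a matrix $\Lambda$ of order $2d$, the derivative at $x=0$ of the reflection in $e^{x\Lambda}V_i$ is

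$$\dot H_i[\Lambda]=2\big(\Pi_i^\perp\Lambda\Pi_i+\Pi_i\Lambda^T\Pi_i^\perp\big).$$

This is linear in $\Lambda$ and has norm at most $4\|\Lambda\|$. It equals $\Lambda H_i-H_i\Lambda$ when $\Lambda$ is skew-symmetric. The product $H_i\dot H_i[\Lambda]$ is always skew-symmetric.

Put $\Delta_1=dY_1/dt$. Given $\Delta_i$, if $Y_i$ is flat, define

$$\Omega_i^0=\Delta_iY_i^+-(\Delta_iY_i^+)^T,\qquad \Omega_i=P_i^\perp\Omega_i^0P_i^\perp,\qquad \Lambda_i=\Sigma_i\Omega_i .$$

If $Y_i$ is not flat, put $\Lambda_i=0$. In both cases set

$$\Delta_i'=H_i\Delta_i+\dot H_i[\Lambda_i]Y_i,\qquad \Delta_{i+1}=S_i(\Delta_i').$$

In the flat case,

$$\|\Omega_i\|\le4\sqrt s\,\|\Delta_i\|,\qquad \|\Lambda_i-\Omega_i\|\le\theta\|\Omega_i\| . \tag{4.5}$$

Consequently $\|\Delta_{i+1}\|\le65\|\Delta_i\|$ in every case. Moreover, $\langle\Delta_i',H_iY_i\rangle=\langle\Delta_i,Y_i\rangle$, which is zero by induction. Hence $\Delta_{i+1}=S_i^\circ(\Delta_i')$.

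We have $\Lambda_i\Sigma_i+\Sigma_i\Lambda_i^T=0$. Thus $e^{x\Lambda_i}$ preserves $N(0,\Sigma_i)$, and therefore also $\mathcal V(\Sigma_i)$. With the history fixed, $Y_i$, $\Delta_i$ and $\Lambda_i$ depend only on $V_1,\dots,V_{i-1}$, which are independent of $V_i,\dots,V_k$.

Define smooth functions by

$$f_{k+1}(Y)=\varphi(w-Y),\qquad f_i(Y)=\mathbb E_{V_i\sim\mathcal V(\Sigma_i)}f_{i+1}\big(S_i(H_iY)\big),$$

so that $p_t=f_1(Y_1)$. In the formula for $f_i(Y_i+x\Delta_i)$ we may replace $V_i$ by $e^{x\Lambda_i}V_i$. Differentiating at $x=0$ gives

$$\langle\nabla f_i(Y_i),\Delta_i\rangle=\mathbb E_{V_i}\langle\nabla f_{i+1}(Y_{i+1}),\Delta_{i+1}\rangle .$$

Applying this for $i=1,\dots,k$, we find

$$\partial_tp_t=D\,\mathbb E_G\big[\langle w-Y_{k+1},\Delta_{k+1}\rangle\,\varphi(w-Y_{k+1})\mid\mathcal H_w\big].$$

Insert this in (4.3), average over the $S_i$, and use $\mathbb E\|\xi\|^2=1$. The result is

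$$|\mathbb P_0(\text{accept})-\mathbb P_\pi(\text{accept})|\le D\int_0^\pi\big(\mathbb E_t\|\Delta_{k+1}\|^2\big)^{1/2}dt. \tag{4.6}$$

*Step 3: contraction.* Assume the conclusions of Proposition 4.2, and that $\operatorname{rank}P_i\le\theta^2s$ for all $i$. Put

$$a_i=\max\{\langle Z,\Delta_i\rangle\mid Z\in\mathcal K_i,\ \|Z\|\le1\}\le\|\Delta_i\| .$$

Omit the index $i$ for the moment. Since $\Omega^0Y=\Delta-(Y^+)^T\Delta^TY$, the term $H\Delta$ cancels in $\Delta'$. What remains is $\Delta'=Z_1+Z_2+Z_3$, where

$$\begin{aligned}
Z_1&=H(Y^+)^T\Delta^TY-(Y^+)^T\Delta^THY,\\
Z_2&=(\Omega-\Omega^0)HY-H(\Omega-\Omega^0)Y,\\
Z_3&=\Delta Y^+HY+\dot H[\Lambda-\Omega]Y .
\end{aligned}$$

The matrix $Z_1$ lies in $\mathcal N_i$ and depends only on the projection of $\Delta$ onto $\mathcal N_i$. By flatness, $\|Z_1\|\le8a_i$.

Next, $\Omega^0-\Omega=P\Omega^0+P^\perp\Omega^0P$ has rank at most $2\theta^2s$, so $Z_2\in\mathcal K_i$. Furthermore,

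$$\|\Omega^0-\Omega\|\le2\|P\Omega^0\|\le2\|P\Delta Y^+\|+2\|\Delta Y^+P\| .$$

Both matrices on the right have rank at most $\theta^2s$, and their singular values are at most $2\sqrt s$ times the corresponding singular values of $\Delta$. Each therefore has norm at most $2\sqrt s\,a_i$. This gives $\|Z_2\|\le32a_i$.

Finally, $\|Z_3\|\le O(\theta)\|\Delta_i\|$ by Proposition 4.2(i) and (4.5). Together these bounds yield

$$\|\Delta_{i+1}\|\le O\big(a_i+\theta\|\Delta_i\|\big)\qquad(i\le k).$$

Applying Proposition 4.2(ii) to $Z_1$ and $Z_2$ in $\Delta_{i+1}=S_i^\circ(Z_1+Z_2+Z_3)$, we also get

$$a_{i+1}\le O(\theta)\|\Delta_i\|\qquad(i<k).$$

Hence $\|\Delta_{i+2}\|\le O(\theta)\|\Delta_i\|$ for $i<k$. Since $\|\Delta_1\|=1$ and $\theta^{k/2}\le s^{-4}$, it follows that $\|\Delta_{k+1}\|\le e^{O(k)}s^{-4}$.

By Proposition 4.2 and (4.4), the assumptions of this step fail with probability exponentially small in $s$. In that case we still have $\|\Delta_{k+1}\|\le65^k$. As $D\le s^3$ for large $s$, the right side of (4.6) tends to zero as $s\to\infty$, uniformly in $\ell$ and in the tester. □

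### 4.3. Recovering the sign from optimal values

We keep the notation of Section 4.2 and take $t\in\{0,\pi\}$. The number

$$\vartheta=\langle w,\ S_kH_kS_{k-1}\cdots S_1H_1S_0E_1\rangle$$

equals $\cos t$ plus an $N(0,1/D)$ variable. We first express it through two convex quadratic programs.

Let $x=(x_1;\tilde x_1;\dots;x_k;\tilde x_k)$, with all blocks in $\mathbb R^{2d\times s}=\mathbb R^D$, and write

$$x_i^{\rm in}=\sqrt2\,x_i+\tilde x_i,\qquad x_i^{\rm out}=\sqrt2\,x_i-\tilde x_i .$$

For $\beta=6^{-k}/100$ and $\sigma=\pm1$, define a symmetric matrix $K$ and a vector $c$ by

$$x^TKx-2c^Tx=\|x\|^2-2\beta\sum_{i=1}^{k-1}\langle x_{i+1}^{\rm in},S_ix_i^{\rm out}\rangle-2\langle x_1^{\rm in},S_0E_1\rangle-2\sigma\langle S_kx_k^{\rm out},w\rangle .$$

Then $K=I-\beta K_0$ with $\|K_0\|_2\le6$. The tester knows $K$ and $c$.

Let $q_\sigma$ be the minimum of this function over the subspace $\{x\mid\Pi_ix_i=x_i\text{ for all }i\}$. Let $x^*$ be the minimizer, and put $g=Kx^*-c$. By optimality, the blocks of $g$ belonging to the $\tilde x_i$ vanish. The blocks $g_i$ belonging to the $x_i$ satisfy $\Pi_ig_i=0$. Also $q_\sigma=-c^Tx^*=-x^{*T}Kx^*$.

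**Proposition 4.3.** *With probability tending to one as $s\to\infty$, uniformly in $\ell$, the following hold for all $i$ and both signs $\sigma$:*

*(i) $\|w\|\le2$ and $|\vartheta-\cos t|\le1/2$;*

*(ii) $\|G_i\|_2\le3\sqrt N$, and $\|G_iz\|^2\ge\frac d9\|\Pi_i^\perp F^Tz\|^2$ for all $z\in\mathbb R^N$;*

*(iii) $\|z\|\le6\sqrt\ell\,\|F^Tz\|$ for all $z\in\ker G_i$;*

*(iv) $\|g_i\|_2\le6\|g_i\|/\sqrt s$.*

The proof is in Appendix A. We assume (i)–(iv) for the rest of this subsection. They imply $\|c\|\le4$, $\|x^*\|\le8$, $\|g\|\le16$ and $|q_\sigma|\le32$.

**Proposition 4.4.** $\displaystyle\Big|\frac{q_{-1}-q_{1}}{4\beta^{k-1}}-\vartheta\Big|\le0.12$.

*Proof.* Let $\mathcal P$ project onto the feasible subspace. Write $c=c'+\sigma c''$, where $c'$ is supported on the first pair of blocks and $c''$ on the last. Then $q_\sigma=-c^T\mathcal P(I-\beta\mathcal PK_0\mathcal P)^{-1}\mathcal Pc$, so

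$$\frac{q_{-1}-q_1}{4}=\sum_{j\ge0}\beta^j\,c''^T\mathcal P(\mathcal PK_0\mathcal P)^j\mathcal Pc' .$$

The matrix $K_0$ couples only consecutive pairs, so the terms with $j<k-1$ vanish. The term with $j=k-1$ passes through each pair once, and the $i$th pair contributes the factor $2\Pi_i-I=H_i$. This term is therefore $\beta^{k-1}\vartheta$. Since $\|c'\|\|c''\|\le6$, the later terms sum to at most $12(6\beta)^k=0.12\,\beta^{k-1}$ in absolute value. □

We now lift the quadratic program to a semidefinite program. Put

$$\mu=\frac1{400\ell^2},\qquad \omega=\frac1{5000+2k},$$

and let $0<\tau\le\mu$. The variable $X$ has diagonal blocks $X^0,\dots,X^k$; its other entries do not appear in the data. Write

$$X^0=\begin{pmatrix}\alpha&x^T\\x&\Xi\end{pmatrix},\qquad x\in\mathbb R^{2kD}.$$

For $i\ge1$, the block $X^i$ is partitioned according to vectors $(z;p;r)\in\mathbb R^N\times\mathbb R^{2d}\times\mathbb R^s$.

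Let $C_0$ be block diagonal, with first block $\tau\begin{pmatrix}0&-c^T\\-c&K\end{pmatrix}$. Its block $C^i$, for $i\ge1$, is defined by

$$(z;p;r)^TC^i(z;p;r)=\frac1{22}\Big(\frac{z^TB_iz}{N}+\Big\|F^Tz-\frac p{\sqrt\ell}\Big\|^2\Big).$$

The constraints are $\mathcal A_0(X)=b_0$, where

$$\mathcal A_0(X)=\Big(\alpha;\ (X^i_{rr})_{i};\ \big(X^i_{pr}-x_i/\sqrt s\big)_{i}\Big),\qquad b_0=\Big(\omega;\ (\omega I_s/s)_i;\ (0)_i\Big).$$

Matrices are identified isometrically with vectors here. We have $\|C_0\|_2\le1/2$ and $\|b_0\|<1/4$. Off-diagonal blocks occur twice in $\|X\|^2$, so $\|\mathcal A_0\|\le1$. The tester can multiply a vector by $C_0$ in one round.

**Proposition 4.5.** *There are $X_0\succeq0$ and $y_0$ such that*

$$\mathcal A_0(X_0)=b_0,\qquad \operatorname{tr}X_0\le\tfrac12,\qquad \langle C_0,X_0\rangle=\omega\tau q_\sigma,$$

$$C_0+\mathcal A_0^*(y_0)\succeq0,\qquad -b_0^Ty_0\ge\omega\tau q_\sigma-\frac{256\,\omega\tau^2}{\mu},\qquad \|y_0\|\le1600\,\tau\sqrt s .$$

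*Proof.* The columns of $x_i^*$ lie in $V_i$. By Proposition 4.3(iii), there is $Z_i\in\mathbb R^{N\times s}$ with $G_iZ_i=0$, $F^TZ_i=x_i^*/\sqrt\ell$ and $\|Z_i\|\le6\|x_i^*\|$. Put $U_i=(Z_i;x_i^*;I_s/\sqrt s)$. Let $X_0$ be block diagonal, with blocks $\omega(1;x^*)(1;x^*)^T$ and $\omega U_iU_i^T$. It satisfies the constraints and has the stated cost. Its trace is at most $\omega(1+38\cdot64+k)\le1/2$.

By Proposition 4.3(ii),

$$22\,(z;p;r)^TC^i(z;p;r)\ge\frac1{9\ell}\Big(\|\Pi_i^\perp F^Tz\|^2+\big\|\Pi_i^\perp\big(F^Tz-p/\sqrt\ell\big)\big\|^2\Big)\ge\frac{\|\Pi_i^\perp p\|^2}{18\ell^2}.$$

So the quadratic form of $C^i$ is at least $\mu\|\Pi_i^\perp p\|^2$. Take

$$y_0=\Big(-\tau q_\sigma;\ \big(\tfrac{\tau^2s}{\mu}\,g_i^Tg_i\big)_i;\ \big(2\tau\sqrt s\,g_i\big)_i\Big).$$

On the first block, the quadratic form of $C_0+\mathcal A_0^*(y_0)$ at a vector $(a;v)$ is

$$\tau\big(v^TKv-2a(c+g)^Tv-a^2q_\sigma\big)=\tau(v-ax^*)^TK(v-ax^*)\ge0 .$$

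On the $i$th block, since $g_i=\Pi_i^\perp g_i$, it is at least

$$\mu\|\Pi_i^\perp p\|^2+2\tau\sqrt s\,p^Tg_ir+\frac{\tau^2s}\mu\|g_ir\|^2=\big\|\sqrt\mu\,\Pi_i^\perp p+\tau\sqrt{s/\mu}\,g_ir\big\|^2 .$$

Thus $C_0+\mathcal A_0^*(y_0)\succeq0$. Next, $-b_0^Ty_0=\omega\tau q_\sigma-\omega\tau^2\|g\|^2/\mu$, and $\|g\|^2\le256$. Finally, Proposition 4.3(iv) gives $\|g_i^Tg_i\|\le6\|g_i\|^2/\sqrt s$. As $\tau\le\mu$, we obtain $\|y_0\|\le(32+6\cdot256+32)\tau\sqrt s$. □

### 4.4. Proof of Theorem 2.1

The upper bound is Proposition 3.1. For the lower bound we may assume $\gamma\le1/4$. Fix $k$ as in Section 4.2, so that $\beta$ and $\omega$ depend only on $\gamma$. Put

$$\tau=\frac{6\varepsilon}{\omega\beta^{k-1}},\qquad \ell=\lfloor c_1\varepsilon^{-1/2}\rfloor,\qquad s=\lfloor c_2M\rfloor .$$

Choose $c_1,c_2\in(0,1]$, depending only on $\gamma$, so small that

$$\tau\le\mu,\qquad \frac{256\,\omega\tau^2}{\mu}\le\varepsilon,\qquad 1600\,\tau\sqrt s\le\frac{\varepsilon\sqrt M}{4}. \tag{4.7}$$

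We have $s\le M\le\varepsilon^{-2}$. If $M_\gamma$ is large, then $s$ is large, $\varepsilon$ is small, and $\ell\ge16\varepsilon^{-1/4}\ge16s^{\gamma/2}$. Hence the results of Sections 4.2 and 4.3 apply.

For each $\sigma$ we build an instance of (P). We verify its properties in the event of Proposition 4.3.

*Case 1: $M=L/\varepsilon$.* Append to $X$ one diagonal entry that does not appear in the data, and impose only the constraint of unit trace. Take

$$\mathcal Q=L\mathcal A_0^*\mathcal A_0,\qquad C=C_0-L\mathcal A_0^*(b_0).$$

Then (A1)–(A3) hold with $m=0$. Up to the known constant $L\|b_0\|^2/2$, the objective is

$$\langle C_0,X\rangle+\frac L2\|\mathcal A_0(X)-b_0\|^2\ \ge\ -b_0^Ty_0-\frac{\|y_0\|^2}{2L}.$$

At $X_0$, completed to unit trace by the new entry, it equals $\omega\tau q_\sigma$. By (4.7), $\|y_0\|^2\le\varepsilon L/16$. So the minimum is within $2\varepsilon$ of $\omega\tau q_\sigma$.

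*Case 2: $M=R^2/\varepsilon^2$.* Let $m_0$ be the dimension of $b_0$. Append to $X$ a diagonal block $\Theta\in\mathcal S^{1+m_0}$ and one further diagonal entry that does not appear in the data. Let $v(\Theta)$ be the first column of $\Theta$ without its first entry. With $\mathcal Q=0$, consider

$$\min\ \langle C_0,X\rangle+\frac R8\operatorname{tr}\Theta\qquad\text{s.t.}\quad \tfrac12\big(\mathcal A_0(X)-v(\Theta)\big)=\tfrac12b_0,$$

over positive semidefinite matrices of total trace one. Assumption (A2) holds.

For a given $v$, the least trace of a matrix $\Theta\succeq0$ with $v(\Theta)=v$ is $2\|v\|$. Since $\|b_0\|<1/4$, taking $X$ to be a small multiple of the identity shows that (A1) holds.

By (4.7), $\|y_0\|\le R/4$. Every feasible point therefore has cost at least

$$-y_0^T(b_0+v(\Theta))+\tfrac R4\|v(\Theta)\|\ge-b_0^Ty_0\ge\omega\tau q_\sigma-\varepsilon .$$

Let $\widehat X$ be block diagonal with blocks $X_0$, $\Theta=0$ and $1-\operatorname{tr}X_0$. It is feasible and has cost $\omega\tau q_\sigma$. Hence $p^*$ is within $\varepsilon$ of $\omega\tau q_\sigma$.

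To check (A3), let $y^*$ be any multiplier. Put $\lambda^*=\lambda_1(-C-\mathcal A^*(y^*))$ and $Z^*=C+\mathcal A^*(y^*)+\lambda^*I\succeq0$. Then $p^*=-\lambda^*-b^Ty^*$. The last diagonal entry of $Z^*$ is $\lambda^*$, and that of $\widehat X$ is at least $1/2$. So

$$0\le\lambda^*/2\le\langle Z^*,\widehat X\rangle=\langle C,\widehat X\rangle-p^*\le\varepsilon .$$

Positive semidefiniteness of the $\Theta$-block of $Z^*$ gives $\|y^*\|/4\le R/8+\lambda^*$. Thus $\|y^*\|\le R/2+8\varepsilon\le R$ once $M\ge256$.

*Conclusion.* In both cases the order of the instance is $O(k(D+N))$. Since $d\le2s^{49/48}$, this is at most $\varepsilon^{-5}$ for large $M_\gamma$. The tester knows $\mathcal Q$, $\mathcal A$ and $b$, and can supply each product with $C$ in one round.

Suppose that an algorithm as in Definition 2.1 uses $T$ products. The tester runs it $99$ times for each $\sigma$, cutting off any run that exceeds $T$ products, and takes the two medians. In the event of Proposition 4.3, Hoeffding's inequality shows that both medians are accurate within $\varepsilon$ with probability at least $0.99$.

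The tester then knows $q_1$ and $q_{-1}$ within $3\varepsilon/(\omega\tau)=\beta^{k-1}/2$. By Proposition 4.4 it knows $\vartheta$ within $0.37$, and by Proposition 4.3(i) this determines $\cos t$. So it identifies $t\in\{0,\pi\}$ with probability at least $0.9$ under either law. Theorem 4.1 forces

$$198\,T>s^{1-\gamma}\ell,$$

which gives $T\ge c_\gamma M^{1-\gamma}\varepsilon^{-1/2}$. □

## 5. Conclusion

Under (A1)–(A3), for large $M$ and $n\le\varepsilon^{-5}$, the number of products needed to estimate the optimal value is $M\varepsilon^{-1/2}$, up to factors $M^{o(1)}$ and $\log(1/\varepsilon)$. An inexact spectral bundle method attains this bound even with one bundle vector and a fresh Lanczos run at every iteration. No reuse of Krylov information and no implicit representation of the solution can lower the worst-case exponent for this task.

The result has three limitations.

- The lower bound loses the factor $M^\gamma$, and its constant deteriorates rapidly as $\gamma\to0$.
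- It concerns access to $C$ through products, with constraints and multipliers measured in Euclidean norms. We make no claim about other norms, or about algorithms that read the entries of a sparse matrix.
- It is a worst-case statement. It leaves room for faster methods under special constraints, such as those of the nearest correlation matrix problem, or under the low-rank and strict complementarity conditions of [8].

## Appendix A. Proofs of Propositions 4.2 and 4.3

We use three standard facts.

**(F1)** For $a\ge a'$, the singular values of a Gaussian $a\times a'$ matrix lie within $\sqrt{a'}+x$ of $\sqrt a$ with probability at least $1-2e^{-x^2/2}$ [6, Theorem II.13].

**(F2)** A $1$-Lipschitz function on the unit sphere of $\mathbb R^a$ deviates from its mean by more than $x$ with probability at most $2e^{-c_0ax^2}$, for an absolute $c_0>0$ [22, Theorem 5.1.4].

**(F3)** The unit sphere of $\mathbb R^a$ has a $\delta$-net of size at most $(3/\delta)^a$. The $a\times a'$ matrices of unit norm and rank at most $r$ have a $\delta$-net of size at most $(9/\delta)^{(a+a'+1)r}$ [4, Lemma 3.1].

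**Proof of Proposition 4.2.** (i) Given $V_1,\dots,V_k$, each $Y_i$ is uniform on the unit sphere of $\mathbb R^D$. It therefore has the law of a normalized Gaussian matrix. Since $s\le\theta^2d$, (F1) shows that it is flat, except with probability exponentially small in $d$.

Write $Y_i=UA$, where $U$ is a uniform orthonormal $s$-frame and $A=(Y_i^TY_i)^{1/2}$. For a fixed unit vector $v$, the vector $Uv$ is uniform on the sphere, and $v^TU^TH_iUv$ has mean $\operatorname{tr}H_i/(2d)=0$. Apply (F2) to a $1/4$-net of vectors $v$. This gives $\|U^TH_iU\|_2=O(\sqrt{s/d})=O(\theta)$ with probability at least $1-e^{-s}$. If $Y_i$ is flat, then $A$ has condition number at most $4$. The claim follows from $Y_i^+H_iY_i=A^{-1}U^TH_iUA$.

(ii) Condition on $V_1,\dots,V_k$, $Y_i$ and $Y_{i+1}$. This fixes $\mathcal K_i$ and $\mathcal K_{i+1}$, while $S_i$ is Haar distributed subject to $S_i(H_iY_i)=Y_{i+1}$. For a fixed $Z$ of unit norm, $S_i^\circ(Z)$ is uniform on a sphere of radius at most one in the orthogonal complement of $Y_{i+1}$. By (F2), for a fixed unit $Z'$,

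$$\mathbb P\big(|\langle Z',S_i^\circ(Z)\rangle|>x\big)\le2e^{-c_0(D-1)x^2}.$$

We have $\dim\mathcal N_i\le2s^2\le\theta^2D$. By (F3), the unit elements of each of the two parts of $\mathcal K_i$ have a $1/10$-net of size $e^{O(\theta^2D)}$, and likewise for $\mathcal K_{i+1}$. A union bound gives the estimate $O(\theta)$ for all pairs of net points, with probability at least $1-e^{-\theta^2D}$.

The difference between a unit element and its net point is a sum of at most two elements of the same part, each of norm at most $1/10$. For the low-rank part this follows by splitting the singular value decomposition. Hence the supremum over all unit pairs is at most the maximum over the nets plus $4/10$ of the supremum itself. This proves (ii). □

**Proof of Proposition 4.3.** (i) This follows from $\xi\sim N(0,I/D)$, because $\|w\|^2\to2$ and $\vartheta-\cos t\to0$ in probability.

(ii) The bound on $\|G_i\|_2$ follows from (F1). Split $G_i=[G',G'']$, where $G'$ has $2d$ columns. Let the $d$ columns of $U$ be an orthonormal basis of the orthogonal complement of the range of $G''$, chosen as a function of $G''$. Then $U^TG'$ is a Gaussian $d\times2d$ matrix with kernel $V_i$, and $\|G_iz\|\ge\|U^TG'F^Tz\|$. By (F1), its $d$ singular values are at least $\sqrt d/3$ with probability tending to one.

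(iii) The kernel of $G_i$ has the law of the range of a Gaussian $N\times d$ matrix $A$. By (F1), with probability tending to one, $\|A\|_2\le2\sqrt N$ and the least singular value of $F^TA$ is at least $\sqrt d/3$.

(iv) Condition on $G_1,\dots,G_k$ and $\xi$. Let $\mathcal U$ be an orthogonal map of $\mathbb R^D$ that fixes every $Y$ with $\Pi_iY=Y$. It commutes with left multiplication by $\Pi_i$ and by $H_i$.

Replace $(S_{i-1},S_i)$ by $(\mathcal US_{i-1},S_i\mathcal U^T)$. This preserves the joint law of the maps and does not change $w$. The quadratic program changes by the substitution $(x_i;\tilde x_i)\mapsto(\mathcal Ux_i;\mathcal U\tilde x_i)$, so $g_i$ becomes $\mathcal Ug_i$.

The law of $g_i$ is therefore invariant under all orthogonal maps of $\{Y\mid\Pi_iY=0\}\cong\mathbb R^{d\times s}$. If $g_i\ne0$, its direction has the law of the direction of a Gaussian $d\times s$ matrix. With probability tending to one, such a matrix has spectral norm at most $3\sqrt d$ and Frobenius norm at least $\sqrt{ds}/2$. This proves (iv). □
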